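# Posteriors at Temperature −1 in Nonlinear Panel Models with Individual and Time Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood mode and the posterior distribution are the members at temperatures 0 and 1 of a single family. We show that, in exponential-family panels with individual and time effects, the incidental parameter bias vanishes to all orders at temperature −1 under a flat prior. Extrapolating from $K+1$ nonnegative temperatures leaves a bias of at most $\{C(K+1)(N^{-1}+T^{-1})\}^{K+1}$, simultaneously for common parameters, fixed effects and average partial effects. The best $K$ makes the bias exponentially small in $\min(N,T)$, which is the optimal order. Efficient inference requires only $\min(N,T)\ge C\ln(NT)$. The estimator is a signed mixture of posteriors, and negative weights are necessary: no prior debiases all analytic averages at once. In logit panels of any fixed size, the tempered integrated score continues analytically to the conditional score at temperature −1.

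## 1. Introduction

A nonlinear panel with additive individual and time effects has about $N+T$ nuisance parameters. Estimating them biases common parameters and average partial effects (APEs) by an amount of order $h=N^{-1}+T^{-1}$. Yan, Zhang, Chen, Li and Fernández-Val (2026), hereafter YZCLF, remove the leading bias of the parameters by weighting the likelihood. For exponential families with strictly exogenous regressors, their findings can be arranged as follows. Here $\mathcal H$ is the diagonal part of the fixed-effects information matrix and $B$ is a term of order $h$.

| Estimator | Temperature $s$ | Weight that debiases the parameters | Bias left in the APE |
|---|---|---|---|
| Penalized mode | 0 | $(\det\mathcal H)^{1/2}$ | $B$ |
| Posterior mean | 1 | $\det\mathcal H$ | $2B$ |

YZCLF subtract an estimate of the last column, and report knowing no tractable prior that makes this second step unnecessary.

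The temperature column is our addition. It refers to the density proportional to $e^{\ell/s}$, where $\ell$ is the log-likelihood. Read linearly in $s$, the exponent of the determinant and the APE bias both reach zero at $s=-1$, where no such density exists. This paper asks whether that is a coincidence of first-order formulas.

It is not, and a formal calculation shows why. Write $\ell(\eta)=Y'\eta-\psi(\eta)$, and let $\Pi_s$ denote the flat-prior posterior mean at temperature $s$. Ignoring boundaries, translation invariance of the flat prior gives
$$\Pi_s\exp\{-[\psi(\eta-s\xi)-\psi(\eta)]/s\}=e^{\xi'Y}.\tag{1.1}$$
At $s=-1$ the function being averaged is $\mathbb E_\eta e^{\xi'Y}$. So $\Pi_{-1}$ should invert the sampling expectation. We make this precise in three ways.

First, reversing the sign of every other term in the Laplace expansion of a posterior mean gives an estimator that is unbiased to all orders. The remainder bounds are uniform in the order and in the number of fixed effects. The alternating sum can be approximated from ordinary tempered posteriors, so no bias formula is needed (Theorems 1 and 2).

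Second, the exponential decay of the bias cannot be improved, and no probability distribution on the parameters can replace our signed one (Theorem 3).

Third, in logit panels the statement is exact for every $N$ and $T$. Analytic continuation to $s=-1$ turns the integrated score into the conditional score, and posterior means into Rao–Blackwell estimators (Theorem 4).

**Literature review.** Three strands of work are related.

The first concerns bias-reducing weights. These go back to Hartigan (1965) and Firth (1993), and in panels to Lancaster (2002) and Arellano and Bonhomme (2009). Sakai, Matsuda and Kubokawa (2024) characterize their existence, and Yano (2026) treats zero and unit temperature in one framework. Iba (2024) estimates the bias of posterior means from posterior draws. These results address the leading bias, as do the two-way corrections of Fernández-Val and Weidner (2016), Jochmans and Otsu (2019) and YZCLF.

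The second concerns higher orders. Bonhomme, Jochmans and Weidner (2024) reach any fixed order by orthogonalization and sample splitting, in more general likelihoods than ours. Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias for average effects with independent units and individual effects. We obtain an exponential bound with both sets of effects and the slope unknown, without splitting the sample. Koltchinskii (2022) debiases high-dimensional functionals by iterating the bootstrap. Katsevich and Katsevich (2026) justify high-dimensional Laplace expansions of any fixed order, whereas our argument needs the order to grow.

The third supplies ideas that we borrow. Extrapolation to −1 is the device of SIMEX (Cook and Stefanski, 1994), where the index measures added noise. Xi et al. (2025) extrapolate across positive temperatures to compute ordinary posterior means. Washio, Morimoto and Ikeda (1956) obtain unbiased estimators by inverting Laplace transforms. Integrals like those in Theorem 4 were continued meromorphically by Nilsson and Passare (2013) and Berkesch, Forsgård and Passare (2014), and we use the cone decomposition of Kaneko and Ueda (2010). We have not found the link between tempered posteriors, unbiasedness and conditional likelihood in this literature.

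**Outline of the paper.** Section 2 defines the model and the estimator. Section 3 gives the general results, and Section 4 treats specific models. All proofs are in the Appendix.

## 2. Model and Estimators

### 2.1 Model

We condition on the regressors and the effects. The outcomes $Y_{it}$ are independent, with density
$$\exp\{y\eta_{it}-b(\eta_{it})\},\qquad \eta_{it}=X_{it}'\beta+\alpha_i+\gamma_t,$$
relative to a fixed measure. Logit and Poisson panels are the leading cases.

Put $n=NT$. The index arrays $\eta$ form a linear subspace $\mathcal V\subset\mathbb R^n$, and we use $\eta$ itself as the parameter. The log-likelihood is $\ell(\eta)=Y'\eta-\psi(\eta)$ with $\psi(\eta)=\sum_{it}b(\eta_{it})$. Throughout, $\|\cdot\|$ is the maximum norm. The parameter set is $\Theta=\{\eta\in\mathcal V:\|\eta\|\le R\}$ for a fixed $R\ge2$.

### 2.2 Estimators

For $s>0$ let
$$\Pi_sg=\frac{\int_\Theta g(\eta)e^{\ell(\eta)/s}\,d\eta}{\int_\Theta e^{\ell(\eta)/s}\,d\eta}.$$
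Let $\Pi_0g=g(\hat\eta)$, where $\hat\eta$ maximizes $\ell$ over $\Theta$. For $K\ge1$, interpolate $s\mapsto\Pi_sg$ by a polynomial at $s=0,1/K,\dots,1$ and evaluate it at −1:
$$\hat g_K=\sum_{j=0}^Kw_j\,\Pi_{j/K}\,g,\qquad w_j=\prod_{0\le k\le K,\ k\ne j}\frac{K+k}{k-j}.$$
For example,
$$\hat g_1=2g(\hat\eta)-\Pi_1g,\qquad \hat g_2=6g(\hat\eta)-8\Pi_{1/2}g+3\Pi_1g.$$
One signed measure serves every target $g$. Its weights satisfy $\sum_j|w_j|\le2^K\binom{2K}{K}\le8^K$.

### 2.3 Notation and Assumptions

**Assumption 2.1 (Panel).**

(i) The function $b$ is finite, with $b''>0$, on an open interval containing $[-R,R]$. The true array $\eta^0\in\mathcal V$ satisfies $\|\eta^0\|\le R-1$.

(ii) The dimension of $\beta$ is fixed and the $X_{it}$ are uniformly bounded. The eigenvalues of $\ddot X'\ddot X/n$ are bounded away from zero, where $\ddot X$ is the two-way demeaned regressor matrix.

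(iii) $N,T\ge2$ and $h\ln n\le c_0$ for a sufficiently small constant $c_0$.

**Assumption 2.2 (Target).** The function $g:\Theta\to[-1,1]$ is measurable. For a fixed $r\in(0,1]$, it agrees on $\{\|\eta-\eta^0\|<r\}$ with a function that is holomorphic and bounded by one on the corresponding ball in the complexification of $\mathcal V$.

Let $L_g$ be the supremum over that ball of the Euclidean norm of the derivative $Dg$. The constants $c$, $C$ and $c_0$ depend only on $b$, $R$, $r$ and the constants in Assumption 2.1(ii). In particular, they do not depend on $N$, $T$ or $K$. We write
$$\varepsilon_K=\{C(K+1)h\}^{K+1},$$
where $C$ may change between occurrences.

In any linear coordinates on $\mathcal V$, let $H=-\nabla^2\ell$. Define, at the truth,
$$U_g=\nabla g'H^{-1}\nabla\ell,\qquad V_g=\operatorname{Var}U_g=\nabla g'H^{-1}\nabla g.$$
Thus $V_g$ is the Cramér–Rao bound. Let $\hat V_g$ be the same expression evaluated at $\hat\eta$.

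**Remark 1.** After division by a constant, the usual targets satisfy Assumption 2.2.

- The slope $\beta=(\ddot X'\ddot X)^{-1}\ddot X'\eta$ is linear with coefficients of order $1/n$, so $L_g\le Cn^{-1/2}$.
- The same bound holds for a sample APE $n^{-1}\sum_{it}\Delta_{it}(\beta,\eta_{it})$ whose terms are uniformly bounded and holomorphic on a fixed complex neighborhood of the range of their arguments. This covers marginal effects and discrete changes in logit and Poisson models.
- The contrasts $\alpha_i-\bar\alpha$ and $\gamma_t-\bar\gamma$ have $L_g\le CT^{-1/2}$ and $L_g\le CN^{-1/2}$, respectively.

## 3. Characterization of Temperature −1

### 3.1 The Laplace Expansion and Its Alternating Sum

For fixed data, Laplace's method gives a series $\Pi_sg\sim\sum_ka_ks^k$ as $s\downarrow0$, with $a_0=g(\hat\eta)$. The series need not converge.

**Theorem 1.** Suppose Assumptions 2.1 and 2.2 hold. There is an event $\mathcal E$, not depending on $g$, with $\Pr(\mathcal E^c)\le e^{-c/h}$, such that for every $K\ge0$:

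(i) on $\mathcal E$, $\displaystyle\ \sup_{0\le s\le1}\Big|\Pi_sg-\sum_{k=0}^Ka_ks^k\Big|\le\varepsilon_K$;

(ii) $\displaystyle\ \Big|\mathbb E\Big[1_{\mathcal E}\sum_{k=0}^K(-1)^ka_k\Big]-g(\eta^0)\Big|\le\varepsilon_K$.

**Remark 2.** The first coefficient is
$$a_1=\tfrac12\operatorname{tr}(H^{-1}\nabla^2g)-\tfrac12(\nabla\ln\det H)'H^{-1}\nabla g,$$
evaluated at $\hat\eta$. Its first term corresponds to $B$ in the table, and its second is what the determinant weights cancel. Theorem 1 shows that the leading bias of $\Pi_sg$ is the expectation of $(1+s)a_11_{\mathcal E}$. Both terms carry the factor $1+s$, which is why they vanish together.

### 3.2 Asymptotic Distribution and Inference

**Theorem 2.** Suppose Assumptions 2.1 and 2.2 hold. For every $K\ge1$:

(i) $|\mathbb E\hat g_K-g(\eta^0)|\le\varepsilon_K$;

(ii) $\big(\mathbb E[\hat g_K-g(\eta^0)-U_g]^2\big)^{1/2}\le CL_g\sqrt h+\varepsilon_K$.

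In particular, $K+1=\lfloor1/(eCh)\rfloor$ gives a bias of at most $e^{-c\min(N,T)}$.

**Corollary 3.1.** Suppose Assumptions 2.1 and 2.2 hold, $N,T\to\infty$, and $V_g/\max(L_g^2,n^{-1})$ is bounded away from zero. Suppose also that either

(a) $K$ is fixed and $\max(N,T)/\min(N,T)^{2K+1}\to0$, or

(b) $K=\lceil\ln(NT)\rceil$.

Then
$$\hat V_g^{-1/2}\{\hat g_K-g(\eta^0)\}\xrightarrow{d}\mathcal N(0,1),\qquad \mathbb E\{\hat g_K-g(\eta^0)\}^2/V_g\to1.$$

**Remark 3.** The variance condition holds for every fixed nonzero linear combination of the slopes. For an APE it says that the standard error is of order $n^{-1/2}$. In case (b), the only restriction on the shape of the panel is $\min(N,T)\ge C\ln(NT)$. The weights $w_j$ are then large, but they do not inflate the asymptotic variance.

### 3.3 Lower Bounds

**Theorem 3.** Suppose Assumption 2.1 holds.

(i) Let $\hat\Pi$ be any probability measure on $\Theta$ computed from the data. There are an admissible truth $\eta^0$ and an average $g=n^{-1}\sum_{it}\Delta_{it}(\eta_{it})$, with quadratic $\Delta_{it}$ having bounded coefficients and with $V_g\asymp n^{-1}$, such that
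$$\mathbb E\,\hat\Pi g-g(\eta^0)\ge ch.$$

(ii) In the logit model, every estimator of $\bar\eta=n^{-1}\sum_{it}\eta_{it}$ has absolute bias at least $e^{-C\min(N,T)}$ at some admissible truth.

**Remark 4.** Part (i) covers every prior, data-dependent or not, every nonnegative temperature and every plug-in estimator. Since $h\ge2n^{-1/2}$, the bias is at least of the order of the standard error. The result does not exclude a prior tailored to one particular APE.

## 4. Model-Specific Results

### 4.1 Logit Panels of Fixed Size

Assumptions 2.1 and 2.2 are not used in this subsection. Fix $N$, $T$, the regressors and a binary outcome array $y$. Normalize $\gamma_1=0$, and collect the other effects in $\phi\in\mathbb R^d$, where $d=N+T-1$. Let $S(y)\in\mathbb Z^d$ be the corresponding row and column totals.

Write $f(y\mid\beta,\phi)$ for the likelihood. The conditional likelihood of Rasch (1961) and Andersen (1970) is $f^c(y\mid\beta)=\Pr_\beta(Y=y\mid S(Y)=S(y))$.

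**Theorem 4.** Suppose $S(y)$ is interior to the convex hull of the possible totals, which is the usual condition for finite fixed-effect estimates. Let $\tau(Y)$ be any statistic, and put $g(\phi)=\mathbb E_{\beta,\phi}\tau(Y)$. Then
$$I(\lambda)=\int_{\mathbb R^d}g(\phi)f(y\mid\beta,\phi)^\lambda\,d\phi,\qquad\operatorname{Re}\lambda>0,$$
extends meromorphically to $\mathbb C$, and
$$\lim_{\lambda\to-1}(\lambda+1)^dI(\lambda)=\kappa(y)\,\frac{\mathbb E_\beta[\tau(Y)\mid S(Y)=S(y)]}{f^c(y\mid\beta)},$$
where $\kappa(y)>0$ does not depend on $\beta$, $\tau$ or the regressors. Consequently, with $s=1/\lambda$:

(i) the flat-prior tempered posterior mean of $g$ given $\beta$ continues to $\mathbb E_\beta[\tau(Y)\mid S(Y)=S(y)]$ at $s=-1$;

(ii) the score $\partial_\beta\{s\ln\int f(y\mid\beta,\phi)^{1/s}d\phi\}$ continues to $\partial_\beta\ln f^c(y\mid\beta)$ at $s=-1$.

**Remark 5.** The profile, integrated and conditional scores are therefore given by one function of $s$, at $0+$, $1$ and $-1$. The continuation can have poles in $(-1,0)$, so Theorem 4 alone does not justify polynomial extrapolation. That is the role of Theorem 1.

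### 4.2 Two Closed Forms

Consider a Gaussian panel with mean array $\mu\in\mathcal V$ and unknown variance $\sigma^2$. Put a flat prior on the natural parameters $(\mu/\sigma^2,1/\sigma^2)$. After integrating out the first block, $1/\sigma^2$ has a gamma law with shape $n/(2s)+\dim\mathcal V/2+1$ and rate $\mathrm{RSS}/(2s)$, where RSS is the residual sum of squares. Hence
$$\Pi_s\sigma^2=\frac{\mathrm{RSS}}{n+s\dim\mathcal V}.$$
At $s=-1$ this is the degrees-of-freedom correction.

Next consider one unit with $T$ Bernoulli($p$) trials and the partial-effect factor $g=p(1-p)$. With an unrestricted flat prior on the log odds, the beta integral gives $\Pi_sg=\bar Y(1-\bar Y)T/(T+s)$, read as zero for stayers. Interpolating $1/(T+s)$ shows that the relative bias of $\hat g_K$ is exactly
$$-\prod_{j=0}^K\frac{K+j}{KT+j}.$$
For $T=9$, the panel length in the application of YZCLF, the values are as follows.

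| Posterior mean | MLE | $\hat g_1$ | $\hat g_2$ | $\hat g_3$ |
|---|---|---|---|---|
| −20% | −11.1% | −2.2% | −0.35% | −0.055% |

### 4.3 Guidance for Practitioners

The estimator needs the MLE and $K$ simulation runs, each from a log-concave density. The same draws serve all targets. Our bounds treat the posterior means as exact, and simulation error can be multiplied by $\sum_j|w_j|$, which equals 3, 17 and 111 for $K=1,2,3$. Small $K$ is therefore the natural starting point. We have not optimized the constants or run simulations.

The canonical link matters. Under another binary link, a flat prior on the index $\alpha$ has density $d\alpha/d\vartheta$ in the log odds $\vartheta$. For one unit, integration by parts shows that $\hat g_1$ then estimates the success probability with leading bias $-T^{-1}\partial_\vartheta\ln(d\alpha/d\vartheta)$. This vanishes identically only for a logistic link. For probit models and predetermined regressors, the generic priors of YZCLF remain the appropriate tool.

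## 5. Concluding Remarks

The gap between the robust prior and the robust penalty, and the doubling of the APE bias, both come from the factor $1+s$. In exponential-family panels the zero at $s=-1$ persists to all orders. Extrapolating to it gives one efficient correction for slopes, effects and analytic averages. In logit panels, continuing to it exactly gives conditional inference. Whether dynamic models have a counterpart to identity (1.1) remains open.

## Appendix A. Norms and Contractions

Index the cells by $j=1,\dots,n$. Let $\omega_j=b''(\eta_j^0)\in[c,C]$ and $W=\operatorname{diag}(\omega_j)$. For a basis matrix $Z$ of $\mathcal V$, put $\Sigma=Z(Z'WZ)^{-1}Z'$, and call its columns $\sigma_j\in\mathcal V$. Then $\Sigma W$ is the identity on $\mathcal V$, and
$$\sum_k\omega_k\Sigma_{jk}\sigma_k=\sigma_j,\qquad\sum_k\omega_k\Sigma_{jk}^2=\Sigma_{jj}.\tag{A.1}$$

The first lemma is a version of Lemma D.1 of Fernández-Val and Weidner (2016) for panels of any shape. It is the only place where Theorems 1 and 2 use the two-way structure, so they hold for any design that satisfies its conclusions with $h\ln n\le c_0$.

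**Lemma A.1.** We have $\max_{j,k}|\Sigma_{jk}|\le Ch$. The operator norm of $\Sigma$ is at most $C$ in both the maximum and the Euclidean norm.

*Proof.* First omit the regressors, and call the resulting matrix $\Sigma_0$. For $e\in\mathbb R^n$ write $(\Sigma_0e)_{it}=x_i+y_t$. The normal equations are $x=e^{(1)}-Py$ and $y=e^{(2)}-Qx$, where
$$e^{(1)}_i=\frac{\sum_te_{it}}{\sum_t\omega_{it}},\qquad e^{(2)}_t=\frac{\sum_ie_{it}}{\sum_i\omega_{it}},$$
and $P,Q$ are stochastic matrices with $P_{it}\ge c/T$.

Put $\epsilon=\|e^{(1)}\|+\|e^{(2)}\|$, and let osc denote maximum minus minimum. We have $\operatorname{osc}(Py)\le(1-c)\operatorname{osc}y$ and $\operatorname{osc}(Qx)\le\operatorname{osc}x$. Therefore $\operatorname{osc}y\le2\epsilon/c$, and
$$|x_i+y_t|\le|e_i^{(1)}|+\operatorname{osc}y\le C\epsilon.$$
Always $\epsilon\le C\|e\|$, and $\epsilon\le Ch$ when $e$ is a coordinate vector. This proves the entrywise and maximum-norm bounds for $\Sigma_0$.

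It follows that $\tilde X=X-\Sigma_0WX$ has bounded entries. Also $\tilde X'W\tilde X\succeq c\ddot X'\ddot X$. So $\Sigma-\Sigma_0=\tilde X(\tilde X'W\tilde X)^{-1}\tilde X'$ has entries of order $1/n$. The Euclidean bound follows from the maximum-norm bound by symmetry. ∎

Let $J$ be a $p$-linear form on the complexification $\mathcal V_{\mathbb C}$, and let $*\in\{2,\infty\}$. Write $\|J\|_{(*)}$ for its norm when the last argument is measured in $\ell_*$ and the others in the maximum norm. Write $J[x^p]=J[x,\dots,x]$.

**Lemma A.2.** For $v\in\mathbb C^n$ and $p\ge1$,
$$\Big|\sum_jv_jJ[\sigma_j^p]\Big|\le C^ph^{p-1}\|v\|_*\|J\|_{(*)}.$$

*Proof.* We use Grothendieck's inequality (see Pisier, 2012). It states that if $Q$ is bilinear on $\mathbb C^n$ and $|Q(x,e)|\le\|x\|\|e\|$, then
$$\Big|\sum_kQ(x_k,x_k)\Big|\le K_G\max_j\sum_k|x_{kj}|^2$$
for any finite family of vectors $x_k$, with a universal constant $K_G$.

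For $p=1$ the sum equals $J[\Sigma v]$, and Lemma A.1 applies. For $p\ge2$ put
$$Q(x,e)=\sum_jv_je_j\,J[\Sigma Wx,\sigma_j^{p-1}].$$
By induction, $|Q(x,e)|\le C^{p-1}h^{p-2}\|v\|_*\|J\|_{(*)}\|\Sigma Wx\|\|e\|$. By (A.1), the sum to be bounded equals $\sum_k\omega_kQ(\sigma_k,\sigma_k)$. Grothendieck's inequality with $x_k=\omega_k^{1/2}\sigma_k$ contributes the factor $\max_j\Sigma_{jj}\le Ch$. ∎

## Appendix B. Auxiliary Lemmas

Let $\mathbb B(\varrho)$ be the open maximum-norm ball of radius $\varrho$ in $\mathcal V_{\mathbb C}$. As a cumulant function, $b$ is bounded and holomorphic on a complex neighborhood of $[-R,R]$. Hence $|b^{(p)}(\eta_j^0)|\le C^pp!$.

Put $u=\eta-\eta^0$ and, applying $b'$ coordinatewise,
$$m(u)=\Sigma\{b'(\eta^0+u)-b'(\eta^0)\},\qquad z=\Sigma\{Y-b'(\eta^0)\}.$$
By Lemma A.1, $Dm(u)-I$ has norm at most $C\|u\|$ in both operator norms. For a small constant $\rho<r/8$, the contraction principle gives a holomorphic inverse $u(\cdot):\mathbb B(4\rho)\to\mathbb B(8\rho)$. It is real at real points, and its derivative is bounded by 2 in both norms. Write
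$$\eta(m)=\eta^0+u(m),\qquad G(m)=g(\eta(m)),\qquad\omega_j(m)=b''(\eta_j(m)).$$

We choose further small constants in the order $\delta\le\rho/10$, then $c_1$, then $c_0$. Define
$$\mathcal E=\{\|z\|\le\delta/32\},\qquad M=\text{the largest even integer not exceeding }c_1/h.$$
On $\mathcal E$ the likelihood equations give $\hat\eta=\eta(z)$. Three elementary facts are used repeatedly.

- Assumption 2.1(iii) gives $n\le2^M$.
- For small $c_1$, each sequence $(Ckh)^k$ below at least halves at every step while $k\le2M$. We set $0^0=1$.
- Since $e^{-x}\le(k/x)^k$, we have $2^{-M}\le\varepsilon_K$ for all $K$.

For $F(x,z)$ holomorphic on $\mathbb B(2\rho)\times\mathbb B(2\rho)$, define
$$\mathcal DF(x,z)=\int_0^1t\sum_j\omega_j(z+x)\,D_x^2F(tx,z)[\sigma_j^2]\,dt.$$
Let $F_0(x,z)=G(z+x)$, $F_{k+1}=\mathcal DF_k$ and $\mathsf A_kG(z)=F_k(0,z)$.

The map $\mathcal D$ is linear over functions of $z$, and it lowers the order of vanishing at $x=0$ by at most two. Expanding $G(z+x)$ in $x$ therefore shows that $\mathsf A_k$ is a differential operator of order at most $2k$ with holomorphic coefficients.

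**Lemma B.1.** For $k\ge1$, on $\mathbb B(\rho)\times\mathbb B(2\rho)$, we have $|F_k|\le(Ckh)^k$, and $DF_k$ has Euclidean norm at most $(Ckh)^kL_g$.

*Proof.* We use the shrinking-radius argument familiar from the Cauchy–Kovalevskaya theorem. Let $|F|_\varrho$ and $[F]_\varrho$ be the suprema of $|F|$ and of the Euclidean norm of $DF$ over $\mathbb B(\varrho)\times\mathbb B(2\rho)$.

For $\rho\le\varrho'<\varrho\le2\rho$ and $x\in\mathbb B(\varrho')$, Cauchy's estimates give
$$\|D_x^2F(tx,z)\|_{(\infty)}\le\frac{4|F|_\varrho}{(\varrho-t\varrho')^2},\qquad\|D_x^2F(tx,z)\|_{(2)}\le\frac{[F]_\varrho}{\varrho-\varrho'}.$$
Since $\int_0^1(\varrho-t\varrho')^{-2}dt=1/\{\varrho(\varrho-\varrho')\}$, Lemma A.2 yields
$$|\mathcal DF|_{\varrho'}\le Ch\,|F|_\varrho/(\varrho-\varrho').$$

Now differentiate $\mathcal DF$ in a direction of unit Euclidean length. If the derivative falls on $F$, the preceding argument applies to a directional derivative of $F$. If it falls on the $\omega_j$, it produces a weight vector of Euclidean norm at most $C$, and Lemma A.2 applies with $*=2$. Thus
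$$[\mathcal DF]_{\varrho'}\le Ch\,[F]_\varrho/(\varrho-\varrho').$$
Iterate $k$ times with $\varrho-\varrho'=\rho/k$. ∎

**Lemma B.2.** On $\mathcal E$, for $0<s\le1$, we have $\Pi_s(\|u\|>\delta)\le C2^{-M}$.

*Proof.* Let $\Omega=\{u\in\mathcal V:\|u\|_M\le2\delta\}$, where $\|\cdot\|_M$ is the $\ell_M$ norm. Consider the vector field $e^{\ell/s}\Sigma u^{M-1}$ on $\mathcal V$, with the power taken coordinatewise. Its flux out of $\Omega$ is nonnegative, because $\Sigma\succeq0$. The divergence theorem gives
$$\int_\Omega\sum_j\Big\{(z_j-m_j(u))u_j^{M-1}+s(M-1)\Sigma_{jj}u_j^{M-2}\Big\}\,d\Pi_s\ge0.$$

Put $\zeta=\delta/4$. For small $\delta$ and $c_1$, on $\Omega$ we have
$$\|z\|+\|m(u)-u\|\le\delta/32+C\delta^2\le\zeta/4,\qquad M\Sigma_{jj}\le\zeta^2/4.$$
So the $j$th summand is at most
$$-u_j^M+\tfrac12\max(|u_j|,\zeta)^M\le\tfrac12(\zeta^M-u_j^M).$$
The conditional mean of $\|u\|_M^M$ given $\Omega$ is therefore at most $n\zeta^M\le(\delta/2)^M$. By Markov's inequality, $\Pi_s(\|u\|_M>\delta\mid\Omega)\le2^{-M}$.

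Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Phi(t)=\ln\Pi_s(\|u\|_M\le t)$ is concave. We have just shown that $\Phi(2\delta)-\Phi(\delta)\le2^{1-M}$. Also $\Phi(4R)=0$, because $\|u\|_M\le2\|u\|$. Concavity gives $-\Phi(\delta)\le(4R/\delta)2^{1-M}$. Finally, $\Pi_s(\|u\|>\delta)\le1-e^{\Phi(\delta)}\le-\Phi(\delta)$. ∎

We next expand sampling expectations. Let $\mathsf B_0=I$, and for $l\ge1$ let
$$\mathsf B_lf(m)=\sum_{q=1}^l\frac1{q!}\sum_{\substack{p_1+\dots+p_q=l+q\\p_1,\dots,p_q\ge2}}\ \sum_{j_1,\dots,j_q}\ \prod_{i=1}^q\frac{b^{(p_i)}(\eta_{j_i}(m))}{p_i!}\ D^{l+q}f(m)[\sigma_{j_1}^{p_1},\dots,\sigma_{j_q}^{p_q}].$$

**Lemma B.3.** We have $\Pr(\mathcal E^c)\le4^{-M}$. Let $f$ be holomorphic on $\mathbb B(\rho)$ and real at real points, with $|f|\le1$ and with $Df$ of Euclidean norm at most $L$. Then:

(i) for $2k\le M$, $\ \big|\mathbb E[f(z)1_{\mathcal E}]-\sum_{l\le k}\mathsf B_lf(0)\big|\le\varepsilon_k$;

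(ii) the standard deviation of $f(z)1_{\mathcal E}-Df(0)[z]$ is at most $CL\sqrt h+C2^{-M}$.

*Proof.* *Step 1: truncation.* By Lemma A.1 and (A.1), $\ln\mathbb Ee^{tz_j}\le Ct^2h$ for $|t|\le c/h$. Taking $t=\pm\sqrt{M/h}$ gives $\mathbb Ez_j^{2M}\le(CMh)^M$. Since $n\le2^M$, for small $c_1$ we obtain
$$\mathbb E(32\|z\|/\delta)^{2M}\le4^{-M}.\tag{B.1}$$
This bounds $\Pr(\mathcal E^c)$.

Let $J_\nu=D^\nu f(0)/\nu!$ and $f_M(z)=\sum_{\nu\le M}J_\nu[z^\nu]$. Cauchy's estimates give
$$|J_\nu[z^\nu]|\le(\|z\|/\rho)^\nu,\qquad\|J_\nu\|_{(\infty)}\le C^\nu,\qquad\|J_\nu\|_{(2)}\le C^\nu L.$$
On $\mathcal E$ we have $|f-f_M|\le2^{-M}$. Off $\mathcal E$ we have $|f_M|\le2(32\|z\|/\delta)^M$. By (B.1), $f(z)1_{\mathcal E}-f_M(z)$ has $L^2$ norm at most $3\cdot2^{-M}$. It remains to study $f_M$.

*Step 2: the mean.* Since $z=\sum_j\sigma_j(Y_j-\mathbb EY_j)$, its cumulant tensor of order $p\ge2$ is $\sum_jb^{(p)}(\eta_j^0)\sigma_j^{\otimes p}$. The moment–cumulant formula writes $\mathbb EJ_\nu[z^\nu]$ as a sum over partitions of the $\nu$ arguments without singletons.

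Say that a partition with $q$ blocks has level $l=\nu-q$. Then $\nu\le2l$. When $2l\le M$, the level-$l$ terms of $\mathbb Ef_M(z)$ add up to $\mathsf B_lf(0)$.

Applying Lemma A.2 to one block at a time, a partition with block sizes $p_i$ contributes at most $C^\nu h^l\prod_ip_i!$. The sum of $\prod_ip_i!$ over partitions with $q$ blocks is at most $2^\nu\nu!/q!\le2^\nu\nu^l$. So level $l$ contributes at most $(Clh)^l$ in total. Summing over $k<l\le M$ proves (i).

*Step 3: the variance.* Apply the same formula to $J_\nu\otimes J_{\nu'}$ for $2\le\nu,\nu'\le M$. In the covariance of $J_\nu[z^\nu]$ and $J_{\nu'}[z^{\nu'}]$, only partitions with a block meeting both factors survive.

Contract one such block first, and suppose it has size $p$. By Cauchy–Schwarz, and Lemma A.2 with $*=2$ on each factor, it contributes $h^{p-2}L^2$ in place of $h^{p-1}$. The other blocks are treated as before. Thus level $l$ contributes at most $(Clh)^lL^2/h$. Here $2\le l\le2M$, so the total is at most $ChL^2$. ∎

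## Appendix C. Proofs of the Main Results

### Proof of Theorem 1

*Step 1: integration by parts.* In Steps 1 and 2, $Y$ may be any real array with $\|z\|\le\delta/32$. Let $\chi(u)$ be the piecewise linear function of $\|u\|$ that equals one for $\|u\|\le\delta$ and zero for $\|u\|\ge2\delta$. On its support, $x=m(u)-z$ satisfies $\|x\|\le5\delta\le\rho/2$.

Consider the linear form $v=\int_0^1D_xF_k(tx,z)\,dt$, for which $v[x]=F_k(x,z)-\mathsf A_kG(z)$. Associate with it the vector field
$$\bar v=\sum_j\omega_jv[\sigma_j]\sigma_j=(v[\sigma_1],\dots,v[\sigma_n])'\in\mathcal V.$$
Then $D\ell[\bar v]=v[z-m]=-v[x]$. Since $Dm(u)=\Sigma\operatorname{diag}(\omega_j(m))$, the chain rule and (A.1) give
$$\operatorname{div}_u\bar v=\sum_j\omega_j(m)\,D_xv[\sigma_j,\sigma_j]=F_{k+1}(x,z).$$
Integrating the divergence of the compactly supported Lipschitz field $\chi e^{\ell/s}\bar v$ yields
$$\Pi_s(\chi F_k)=\mathsf A_kG(z)\,\Pi_s\chi+s\,\Pi_s(\chi F_{k+1})+s\,\Pi_s(D\chi[\bar v]).$$
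The last integrand vanishes for $\|u\|<\delta$. By Lemma B.1 and Cauchy's estimate, it is at most $C(Ckh)^k$ in absolute value. Iterating gives
$$\Big|\Pi_s(\chi G)-\sum_{k\le K}s^k\mathsf A_kG(z)\Big|\le s^{K+1}\varepsilon_K+C\,\Pi_s(\|u\|>\delta)\sum_{k\le K}(Ckh)^k.\tag{C.1}$$
Also $|\Pi_sg-\Pi_s(\chi G)|\le\Pi_s(\|u\|>\delta)$.

The function $\ell$ is strictly concave, and its maximizer satisfies $\|u\|\le\delta/16$. So, for fixed $N$, $T$ and $Y$, the probability $\Pi_s(\|u\|>\delta/2)$ decays exponentially in $1/s$. Hence $a_k=\mathsf A_kG(z)$.

For $2(K+1)\le M$, part (i) follows from (C.1) and Lemma B.2. For larger $K$, the quantity $(K+1)h$ is bounded below. Both parts then follow from $|a_k|\le(Ckh)^k$ by enlarging $C$.

*Step 2: the two expansions are inverse to each other.* Fix $N$, $T$ and $\xi\in\mathbb R^n$, and let $e_\xi(m)=e^{\xi'm}$. By the definition of $\mathsf B_l$, the series $\sum_lt^l\mathsf B_le_\xi(m)$ is the Taylor series at $t=0$ of
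$$E_t(m)=\exp\Big\{\frac{\psi(\eta(m)+t\Sigma\xi)-\psi(\eta(m))}{t}-\xi'\Sigma b'(\eta^0)\Big\}.$$
Direct substitution gives
$$E_{-s}(m)\,e^{\ell(\eta)/s}=e^{\xi'z}\,e^{\ell(\eta-s\Sigma\xi)/s}.$$
For small $s$, translate the variable of integration to get
$$\Pi_s(\chi E_{-s})=e^{\xi'z}\,\Pi_s\{\chi(\cdot+s\Sigma\xi)\}=e^{\xi'z}+O(s^p)\quad\text{for every }p.$$
This is the rigorous form of (1.1).

Now expand $E_{-s}$ in $s$, uniformly on the support of $\chi$, and apply (C.1) to each coefficient. Comparing powers of $s$ gives
$$\sum_{k+l=p}(-1)^l\mathsf A_k\mathsf B_le_\xi(z)=0,\qquad p\ge1.$$
Every small real $z\in\mathcal V$ arises from some array, namely $Y=b'(\eta^0)+Wz$. A differential operator with holomorphic coefficients that annihilates every $e_\xi$ on a real open set is zero. Therefore, as formal power series of operators,
$$\Big(\sum_ks^k\mathsf A_k\Big)\Big(\sum_l(-s)^l\mathsf B_l\Big)=I.$$
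A formal series with constant term $I$ is invertible, so its right inverse is also its left inverse. Reversing the factors gives
$$\sum_{k+l=p}(-1)^k\,\mathsf B_l\mathsf A_k=0,\qquad p\ge1.\tag{C.2}$$

*Step 3: cancellation.* Let $2(K+1)\le M$ and $k\le K$. By Lemmas B.1 and B.3(i),
$$\Big|\mathbb E[a_k1_{\mathcal E}]-\sum_{l\le K-k}\mathsf B_l\mathsf A_kG(0)\Big|\le(Ckh)^k\varepsilon_{K-k}\le\varepsilon_K.$$
Multiply by $(-1)^k$ and sum over $k$. By (C.2), the double sum reduces to $G(0)=g(\eta^0)$. The factor $K+1$ is absorbed into $\varepsilon_K$. ∎

### Proof of Theorem 2

We have $|\hat g_K|\le8^K$, and $U_g=Dg(\eta^0)[z]$ is bounded in $L^2$ by (B.1). Enlarging $C$ therefore handles $2(K+1)>M$.

Otherwise put $f=\sum_{k\le K}(-1)^k\mathsf A_kG$. Extrapolation is exact for polynomials of degree $K$. By Theorem 1(i) and Lemma B.3,
$$\|\hat g_K-f(z)1_{\mathcal E}\|_{L^2}\le8^K(\varepsilon_K+2^{-M}),$$
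which is again of the form $\varepsilon_K$. Part (i) now follows from Theorem 1(ii).

By Lemma B.1, $|f|\le C$. In Euclidean norm, $Df$ is at most $CL_g$ and $Df(0)-Dg(\eta^0)$ is at most $ChL_g$. Since $\operatorname{Var}z=\Sigma$, we get $\|Df(0)[z]-U_g\|_{L^2}\le ChL_g$. Lemma B.3(ii) bounds the standard deviation of $f(z)1_{\mathcal E}-Df(0)[z]$, and Theorem 1(ii) places its mean within $\varepsilon_K$ of $g(\eta^0)$. This proves (ii). ∎

### Proof of Corollary 3.1

In case (a), $\sqrt n\,h^{K+1}\to0$. In case (b), $C(K+1)h\le1/e$ for small $c_0$, so $\varepsilon_K\le1/n$. In both cases Theorem 2(ii) gives
$$\|\hat g_K-g(\eta^0)-U_g\|_{L^2}=o(V_g^{1/2}).$$

Write $U_g=\sum_jDg(\eta^0)[\sigma_j](Y_j-\mathbb EY_j)$. Its coefficients are at most $L_g\|\sigma_j\|_2\le CL_g\sqrt h$, so Lyapunov's central limit theorem applies.

The Cramér–Rao bound at $\eta(m)$ is $V(m)=\sum_j\omega_j(m)(DG(m)[\sigma_j])^2$. This function is holomorphic and bounded by $CL_g^2$. Lemma B.3(i) with $k=0$, applied to $(V-V(0))^2$, gives $\mathbb E[(\hat V_g-V_g)^21_{\mathcal E}]\le ChL_g^4$. Hence $\hat V_g/V_g\to1$ in probability. ∎

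### Proof of Theorem 3

Both parts use standard devices, namely Assouad's argument and moment matching. By symmetry assume $T\le N$. Set $\beta=0$ and $\gamma=0$.

*Part (i).* Give the $\alpha_i$ independent uniform signs and magnitude $\zeta=c/\sqrt T$. For small $c$, Pinsker's inequality puts the two possible laws of a row within total variation distance $1/2$. The other rows carry no information on its sign. So a draw of $\eta_{it}$ from $\hat\Pi$ fails to have the correct sign with probability at least $1/4$.

Hence, for some choice of signs, $g_0(\eta)=n^{-1}\|\eta-\eta^0\|_2^2$ has bias at least $\zeta^2/4$. One of the two targets $g_0\pm\bar\eta$ has at least this bias. Both have $V_g=n^{-2}\iota'\Sigma\iota$, where $\iota$ is the vector of ones. Since $\iota\in\mathcal V$, we have $n^2/(\iota'W\iota)\le\iota'\Sigma\iota\le Cn$, so $V_g\asymp n^{-1}$.

*Part (ii).* Let $q\in\{T+1,T+2\}$ be odd, and put $p_k=1/2+k/(5q)$ for $0\le k\le q$. Give $p_k$ the mass $2^{1-q}\binom qk$. The even $k$ and the odd $k$ then define two probability laws with the same first $T$ moments. Drawing the rows' success probabilities independently from either law gives the same distribution of $Y$.

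Because $q$ is odd, the $q$th derivative of $\ln\{p/(1-p)\}$ is at least $(q-1)!$. By the mean value theorem for finite differences, the two means of $\bar\eta$ differ by at least
$$2^{1-q}(5q)^{-q}(q-1)!\ge2e^{-CT}.$$
An estimator has the same mean under both mixtures. Its absolute bias is therefore at least $e^{-CT}$ somewhere. ∎

### Proof of Theorem 4

Let $\mathcal N=\{S(\tilde y)-S(y):\tilde y\in\{0,1\}^n\}$. Summing the ratios $f(\tilde y\mid\beta,\phi)/f(y\mid\beta,\phi)$ over $\tilde y$, first alone and then multiplied by $\tau(\tilde y)$, gives
$$\frac1f=\sum_{\nu\in\mathcal N}p_\nu e^{\nu'\phi},\qquad\frac gf=\sum_{\nu\in\mathcal N}q_\nu e^{\nu'\phi}.$$
Here every $p_\nu$ is positive, and $q_0=\mathbb E_\beta[\tau(Y)\mid S(Y)=S(y)]/f^c(y\mid\beta)$.

By the interiority assumption, $\max_{\nu\in\mathcal N}\nu'\phi>0$ for $\phi\ne0$. The regions where this maximum is linear are rational cones. Subdivide them into finitely many simplicial cones.

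Consider one such cone, with integer generators $v_1,\dots,v_d$, on which the maximum is $\bar\nu'\phi$. The numbers $k_i=\bar\nu'v_i$ are positive integers. Substitute $\phi=-\sum_iv_i\ln x_i$, and define the polynomials
$$P(x)=\sum_\nu p_\nu\prod_ix_i^{(\bar\nu-\nu)'v_i},\qquad Q(x)=\sum_\nu q_\nu\prod_ix_i^{(\bar\nu-\nu)'v_i}.$$
The contribution of the cone to $I(\lambda)$ is
$$|\det(v_1,\dots,v_d)|\int_{[0,1]^d}\prod_ix_i^{\lambda k_i-1}\;Q(x)P(x)^{-\lambda-1}\,dx.$$
Since $P\ge p_{\bar\nu}>0$ on the closed cube, $QP^{-\lambda-1}$ is smooth there and entire in $\lambda$.

For a smooth function $F$ of one variable, with Taylor remainder $R_J(x)=O(x^J)$,
$$\int_0^1x^{\lambda k-1}F(x)\,dx=\sum_{j<J}\frac{F^{(j)}(0)}{j!\,(\lambda k+j)}+\int_0^1x^{\lambda k-1}R_J(x)\,dx.$$
The last integral is holomorphic for $\operatorname{Re}\lambda>-J/k$. Applying this identity in each variable, with $J$ arbitrarily large, gives the meromorphic continuation.

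At $\lambda=-1$ the pole has order at most $d$. Its coefficient of order $d$ comes only from taking $j=k_i$ in every variable. For the integral over the cube, that coefficient is $\prod_ik_i^{-1}$ times the coefficient of $\prod_ix_i^{k_i}$ in $QP^0=Q$. The $v_i$ are linearly independent, so this monomial arises only from $\nu=0$, and its coefficient is $q_0$. Summing over cones proves the limit, with
$$\kappa(y)=\sum_{\text{cones}}\frac{|\det(v_1,\dots,v_d)|}{k_1\cdots k_d}.$$

Dividing by the case $\tau=1$ proves (i). For (ii), note that the tempered score is the posterior mean of $X'y-\mathbb E_{\beta,\phi}X'Y$. By (i), it continues to $X'y-\mathbb E_\beta[X'Y\mid S(Y)=S(y)]$, which is the conditional score. ∎
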